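# Accelerating Poisson Likelihood Models: Randomization Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized Poisson likelihoods can be optimized at the rate $O(1/t)$ although their gradients are not Lipschitz. We determine whether the accelerated rate $1/t^2$ can be reached for every norm penalty, with a constant that does not depend on the data matrix. Cost is measured in products with this matrix and its transpose.

For deterministic algorithms the answer is no. Each of them has worst-case error $\Omega(1/t)$ per observed event, already for a generalized lasso penalty in polynomial dimension. For randomized algorithms the answer is yes. We give one with error $\tilde O(1/t^2)$ for every seminorm penalty, including the nuclear norm and total variation, and we prove a lower bound $\Omega(1/t^2)$.

The oracle complexity of penalized Poisson regression is therefore $\tilde\Theta(1/\varepsilon)$ without randomization and $\tilde\Theta(1/\sqrt\varepsilon)$ with it. The algorithm uses randomness only to learn a distance generating function from sums of random blocks of observations.

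## 1 Introduction

A *penalized Poisson likelihood* model is fitted by solving

$$\min_{x\in\mathbf R^n_+}\ F(x):=s^\top x-\sum_{i=1}^m c_i\log(a_i^\top x)+h(x).\tag{1}$$

The $a_i^\top$ are the rows of a nonnegative matrix $A$, the $c_i$ are counts with total $C=\sum_i c_i$, and $h$ is a homogeneous convex penalty. In many applications $h$ couples the coordinates of $x$.

- *Point process estimation.* Hawkes models of social influence [25] and of recurrent user activity [11] impose low rank on nonnegative matrices through the nuclear norm.
- *Poisson imaging.* Photon-limited reconstruction uses total variation or the $\ell_1$ norm of a transform [13]. Here $A$ is a blur or projection operator, often available only through products with vectors.

He, Harchaoui, Wang and Song [14] sought guarantees that tolerate both the logarithm and a nonsmooth penalty. They dualized the logarithm and obtained the rate $O(1/t)$ with Composite Mirror Prox. They also observed that the $O(L/t^2)$ bound of accelerated gradient descent has an unbounded constant $L$ here. This leaves a basic question: is $1/t$ the true rate for (1), or is there an accelerated rate with a bounded constant?

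**Related work.** For general penalties, the best matrix-independent rate that we know of is $O(C\log n/t)$, attained by the EM algorithm. Its analysis goes back to Csiszár and Tusnády [6]. See [24] for the unpenalized case and [15] for a recent treatment of convex penalties. Bregman gradient methods also converge at the rate $1/t$ [4], and accelerated versions need additional conditions or constants [12, 23]. For least squares with nonnegative data over the orthant, a randomized coordinate method accelerates in a scale-invariant way [9].

Lower bounds of order $1/t$ are known for bilinear saddle point problems [17], for relatively smooth functions [10], and for entropy-smooth functions [1]. Their hard instances are not Poisson likelihoods. Closest to our deterministic bound is the work of Diakonikolas and Kornowski [8] on packing and covering linear programs. Their resisting oracle, like ours, adds rank-one terms to a matrix with constant blocks. For linear systems [7] and simplex matrix games [22], randomization does not improve the exponent of the matrix-vector complexity. We show that for (1) it does.

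*Table 1: Error after $t$ products. Lower bounds are worst-case over penalties, in dimension polynomial in $t$.*

| Algorithm | Type | Error | Constant depends on $A$ |
|---|---|---|---|
| Composite Mirror Prox [14] | deterministic | $O(1/t)$ | yes |
| EM [6, 15, 24] | deterministic | $O(C\log n/t)$ | no |
| Any algorithm (Theorem 4.1) | deterministic | $\Omega(C/t)$ | no |
| Algorithm 2 (Theorem 5.1) | randomized | $\tilde O(C/t^2)$ | no |
| Any algorithm (Theorem 6.1) | randomized | $\Omega(C/t^2)$ | no |

**Main contributions.** We settle the question up to logarithmic factors. First, no deterministic method has a matrix-independent rate with a better exponent than $1/t$, even with unlimited computation on the penalty. Second, a randomized method attains $\tilde O(C/t^2)$ for all penalties, with no dependence on $m$ or on the entries of $A$. Third, this rate is optimal. These results count accesses to $A$. The proximal steps of our algorithm are convex programs that need no further access to $A$, but they have no closed form.

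## 2 Penalized Poisson Regression and the Oracle Model

**Problem statement.** We study (1) with $s\ge0$, $c_i>0$, and nonzero rows $a_i\ge 0$. Put $p=c/C$. An *$\varepsilon$-solution* is a point with $F(x)-F_*\le C\varepsilon$, so $\varepsilon\in(0,1]$ is the error per observed event.

**Assumptions.** The penalty $h$ is a seminorm, and $g(x):=s^\top x+h(x)$ is positive on $\mathbf R^n_+\setminus\{0\}$.

**Oracle model.** An algorithm knows $s$, $c$ and $h$. A *query* is a pair $(x,y)\in\mathbf R^n\times\mathbf R^m$, and the answer is $(Ax,A^\top y)$, computed exactly. All other computation is free. A gradient, a Hessian-vector product, and an iteration of EM or Composite Mirror Prox each cost $O(1)$ queries.

**Constrained and saddle point forms.** Let

$$X=\{x\ge0:g(x)\le1\},\qquad f(x)=-\sum_ip_i\log(a_i^\top x),\qquad f_*=\min_Xf.$$

For $x\in X$ we have $F(Cx)\le C(1-\log C+f(x))$. For nonzero $x\ge0$, homogeneity gives

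$$F(x)=g(x)-C\log g(x)+Cf(x/g(x))\ge C\big(1-\log C+f(x/g(x))\big).$$

Finding an $\varepsilon$-solution is therefore equivalent to finding $x\in X$ with $f(x)-f_*\le\varepsilon$. Following [14], we write

$$f(x)=\sup_{u>0}\Phi(x,u),\qquad \Phi(x,u)=\sum_ip_i\big(1+\log u_i-u_i\,a_i^\top x\big).\tag{2}$$

## 3 Notations and Preliminaries

Products $\circ$, quotients and minima of vectors are entrywise. We write $\psi(t)=t-1-\log t\ge0$. Constants in $O(\cdot)$ are absolute, and a tilde hides powers of $\log(n/\varepsilon)$.

**Scaling.** Our upper bounds hold for every compact convex $X\subset\mathbf R^n_+$ that contains a positive vector. For these bounds we rescale coordinates so that $\max_{x\in X}x_j=1$ for each $j$. Averaging the $n$ maximizers gives $x^\circ\in X$ with $x^\circ\ge\mathbf 1/n$.

**The EM algorithm.** Start from $x^0=x^\circ$. Set $P^t=x^t\circ A^\top(p/Ax^t)$, and let $x^{t+1}$ maximize $\sum_{j:P^t_j>0}P^t_j\log x_j$ over $X$.

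**Lemma 3.1** (cf. [6, 24]). *The average of $x^0,\dots,x^{T-1}$ has $f$-value at most $f_*+(\log n)/T$.*

**The accelerated gradient method.** Let $\varphi$ and $\omega\ge0$ be convex and continuously differentiable on a compact convex set $Z$. Let $V(z,z')=\omega(z)-\omega(z')-\langle\nabla\omega(z'),z-z'\rangle$. Put $\theta_t=2/(t+1)$ and $W_t=t(t+1)/2$. From $x_0=z_0\in\arg\min_Z\omega$, iterate

$$\begin{aligned}\bar x_t&=(1-\theta_t)x_{t-1}+\theta_tz_{t-1},\\ z_t&\in\arg\min_{z\in Z}\{t\langle\nabla\varphi(\bar x_t),z\rangle+V(z,z_{t-1})\},\\ x_t&=(1-\theta_t)x_{t-1}+\theta_tz_t.\end{aligned}\tag{3}$$

**Lemma 3.2** (cf. [2, 21]). *Let $\varphi_t$ be the affine tangent of $\varphi$ at $\bar x_t$. Suppose that*

$$W_t\big(\varphi(x_t)-\varphi_t(x_t)\big)\le V(z_t,z_{t-1}),\qquad t=1,\dots,T.\tag{4}$$

*Then $W_T\,\varphi(x_T)\le\sum_{t=1}^Tt\,\varphi_t(x)+\omega(x)$ for every $x\in Z$.*

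## 4 Deterministic Algorithms Cannot Accelerate

**A hard penalty.** Take $x=(x^1,\dots,x^K)$ with $x^k\in\mathbf R^{N\times N}$. We read $x^k_{jj'}$ as the flow from node $j$ of layer $k$ to node $j'$ of layer $k+1$. Define

$$\|Ex\|_1=\sum_{j\ne1}\big|(x^1\mathbf 1)_j\big|+\sum_{k=2}^K\big\|x^k\mathbf 1-(x^{k-1})^\top\mathbf 1\big\|_1.\tag{5}$$

This generalized lasso penalty charges flow that is not conserved or does not start at node 1. The matrix $E$ has entries $0,\pm1$ and at most two nonzeros per column.

**Theorem 4.1.** *Let $T\ge1$, $K=T+1$ and $h=\|E\,\cdot\,\|_1/K$. There are $N,m\le K^{O(1)}$ and constant positive vectors $s,c$ with the following property. For every deterministic algorithm that makes $T$ queries, there is a nonnegative matrix $A$ on which its output $\hat x$ satisfies*

$$F(\hat x)-F_*\ge\frac{C}{21(T+1)}.$$

*The nonzero entries of $A$ lie in $[1/4,\,10^5K^3]$.*

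The proof is in Appendix B. The adversary hides a path and reveals one arc per query. All arcs that leave the path in a given layer send half of their intensity to the same few observations, where the logarithm saturates. The resulting loss is linear in the departing flow, so leaving the path gradually saves nothing. Since the algorithm does not know the last arc, it loses a constant in total over $K$ equally weighted layers.

**Remark 1.** The theorem rules out every deterministic guarantee of the form $C\,\mathrm{polylog}(n,m,t)/t^{1+\delta}$ with $\delta>0$. It applies to quasi-Newton and Newton–Krylov methods, and to methods with exact proximal maps of $h$ in any geometry. It does not say that every individual penalty is hard.

## 5 A Randomized Accelerated Algorithm for Every Penalty

**Truncating the dual variable.** Set

$$D=4n/\varepsilon,\qquad \ell=1+\log D>2,\qquad Z=(1-\varepsilon/4)X+(\varepsilon/4)x^\circ.$$

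Then $Z\subset X\cap[1/D,1]^n$ and $\min_Zf\le f_*-\log(1-\varepsilon/4)\le f_*+\varepsilon/3$. For $x\in Z$, the maximizer $1/(Ax)$ in (2) belongs to the box

$$\mathcal V=\{v\in\mathbf R^m:\ 1\le v_i\,a_i^\top\mathbf 1\le D\ \text{ for all }i\}.$$

Each stage of the algorithm starts from a dual estimate $v\in\mathcal V$ and works with

$$f_v(x)=\max_{0<u\le e^2v}\Phi(x,u).$$

The maximizer is $u(x)=\min\{1/(Ax),e^2v\}\in\mathcal V$. The tangent of $f_v$ at $x$ is $\Phi(\cdot,u(x))$, so a gradient costs two queries.

**Learning the distance generating function.** The hard instances of Section 4 contain sets of columns that concentrate on a few rows. The next procedure gathers enough information to control all such sets at once.

> **Algorithm 1: Random block sketch**
>
> **Input:** $v\in\mathcal V$ and an integer $T\ge20\ell$.
>
> Compute $\sigma=A^\top(p\circ v)+\mathbf 1/n$. Write $b_{ij}=v_ia_{ij}/\sigma_j$ for the unknown rescaled entries.
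>
> **For** each $M\in\mathcal M:=\{1,2,4,\dots\}\cap[1,nD]$:
> 1. Draw rows $i_1,\dots,i_{TM}$ independently from $p$.
> 2. Repeat $\lceil20\ell\rceil$ times: assign each $r\le TM$ independently and uniformly to one of $18T$ blocks. For each block, compute $\big(\sum_{r\in\text{block}}b_{i_rj}\big)_{j\le n}$ with one product by $A^\top$.
> 3. Let $S_{M,r}$ be the set of $j$ whose sum is at least $M$ in every block that contained $r$.
>
> **Output:** the list $\mathcal S$ of all triples $(1/(TM),M,S_{M,r})$, together with $(1,1,[n])$.

Write $x(S)=\sum_{j\in S}\sigma_jx_j$ and $|x|_\sigma=x([n])$. Define

$$\tilde z_j=z_j\big(1+\log(Dz_j)\big),\qquad H(t)=\int_0^t\frac{2rT}{r+T}\,dr.$$

With an absolute constant $\kappa$, our distance generating function on $[1/D,1]^n$ is

$$\omega(z)=\kappa\ell^2\Big[\ell^2|\tilde z|_\sigma+\sum_{(q,M,S)\in\mathcal S}q\,H\big(M\tilde z(S)\big)\Big].\tag{6}$$

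It is smooth, nonnegative and strictly convex.

**Proposition 5.1.** *Let $B=\mathrm{diag}(v)A$. For suitable absolute constants $\kappa,\kappa'$, the following hold.*

*(a) With probability at least $1-e^{-10\ell}$, simultaneously for all $z\in[1/D,1]^n$ and $\zeta\in\mathbf R^n$,*

$$\zeta^\top\nabla^2\omega(z)\zeta\ \ge\ 2e^4\sum_ip_i(B\zeta)_i^2\min\{1,T/(Bz)_i\}^2.$$

*(b) For each fixed $x\in[1/D,1]^n$,*

$$\mathbf E\,\omega(x)\le\kappa'\ell^5\Big(1+T\sum_ip_i\,\psi\big((Bx)_i\big)\Big).$$

Part (a) must be uniform because the iterates depend on the sketch. Part (b) is needed only at a minimizer. The proof, in Appendix C, uses Count-Min decoding [5] and the randomized rounding argument behind margin bounds [18]. Related sampling appears in coverage sketches [3]. Building the matrix into the distance generating function is an idea we take from Sherman [19].

> **Algorithm 2: Sketched accelerated method for penalized Poisson regression**
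>
> **Input:** $X$, $\varepsilon$ and $T$. Set $v=1/(A\mathbf 1)$.
>
> **Repeat** $\lceil20\ell^2\rceil+1$ times:
> 1. Run Algorithm 1 with fresh randomness and form $\omega$ by (6).
> 2. Run $T$ steps of (3) on $Z$ with $\varphi=f_v$.
> 3. Replace $v$ by $v^+=W_T^{-1}\sum_{t=1}^Tt\,u(\bar x_t)$.
>
> **Output:** the point $x_T$ of the last stage.

**Convergence analysis.** Each stage improves the dual estimate, which reduces the truncation error of the next stage. Appendix D turns this into the following bound.

**Theorem 5.1.** *Let $T=\lceil\kappa''(\ell^6+\ell^{7/2}\varepsilon^{-1/2})\rceil$ for a sufficiently large absolute constant $\kappa''$. For every $A$, $p$ and $X$ as above, Algorithm 2 returns $x\in X$ with $\mathbf Ef(x)-f_*\le\varepsilon$, using*

$$O\big(\ell^{15/2}\varepsilon^{-1/2}+\ell^{10}\big)$$

*queries. In particular, for every seminorm penalty it gives an $\varepsilon$-solution of (1) in expectation with $\tilde O(\varepsilon^{-1/2})$ queries.*

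**Remark 2.** The algorithm uses both devices proposed in [14], dual variables and random blocks of observations. Here the blocks only determine the geometry, and all gradients are exact. Theorem 4.1 shows that Algorithm 1 has no deterministic substitute with a comparable number of queries.

## 6 Optimality of the Randomized Rate

**Theorem 6.1.** *For every $T\ge1$ there are $n,m\le(T+1)^{O(1)}$, vectors $s,c$ and a polyhedral norm $h$ with the following property. For every randomized algorithm that makes $T$ queries, there is a matrix $A$ with entries in $[0,4]$ on which, with probability at least $1/2$,*

$$F(\hat x)-F_*>\frac{C}{10^4(T+1)^2}.$$

The proof, in Appendix E, encodes a pointer chasing problem in the columns of $A$.

## 7 Conclusion

Up to logarithmic factors, penalized Poisson regression needs $1/\varepsilon$ matrix-vector products deterministically and $1/\sqrt\varepsilon$ with randomization. We have not optimized the logarithmic factors and make no claim about practical running time. It remains open whether the proximal steps can be made cheap for the nuclear norm, and whether that particular penalty is hard for deterministic methods. We also do not know whether a randomized method can accelerate for all penalties from likelihood values and gradients alone.

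## References

1. J. M. Aguirre and D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.
2. A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*, 16, 2006.
3. M. Bateni, H. Esfandiari, and V. Mirrokni. Almost optimal streaming algorithms for coverage problems. In *SPAA*, 2017.
4. H. H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. *Math. Oper. Res.*, 42, 2017.
5. G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*, 55, 2005.
6. I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Suppl. 1, 1984.
7. M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
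8. J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.
9. J. Diakonikolas, C. Li, S. Padmanabhan, and C. Song. A fast scale-invariant algorithm for non-negative least squares with non-negative data. In *NeurIPS*, 2022.
10. R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Math. Program.*, 194, 2022.
11. N. Du, Y. Wang, N. He, and L. Song. Time-sensitive recommendation from recurrent user activities. In *NIPS*, 2015.
12. F. Hanzely, P. Richtárik, and L. Xiao. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. *Comput. Optim. Appl.*, 79, 2021.
13. Z. Harmany, R. Marcia, and R. Willett. This is SPIRAL-TAP. *IEEE Trans. Image Process.*, 21, 2012.
14. N. He, Z. Harchaoui, Y. Wang, and L. Song. Fast and simple optimization for Poisson likelihood models. arXiv:1608.01264, 2016.
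15. T. Modrzyk, E. Bretin, and V. Maxim. Right Bregman proximal gradient with application to Poisson inverse problems. arXiv:2610.06579, 2026.
16. N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 22, 1993.
17. Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 185, 2021.
18. R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin. *Ann. Statist.*, 26, 1998.
19. J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In *STOC*, 2017.
20. M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.
21. P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
22. W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.
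23. Y. Yamashita, S. Takahashi, and A. Takeda. Accelerated Bregman proximal gradient methods from dual geometric perspectives. arXiv:2609.34773, 2026.
24. R. Zhao. Convergence rate analysis of the multiplicative gradient method for PET-type problems. arXiv:2109.05601, 2021.
25. K. Zhou, H. Zha, and L. Song. Learning social infectivity in sparse low-rank networks using multi-dimensional Hawkes processes. In *AISTATS*, 2013.

---

# Supplementary Material

**Outline.** Appendix A proves the two known lemmas of Section 3. Appendix B proves Theorem 4.1, Appendices C and D prove Proposition 5.1 and Theorem 5.1, and Appendix E proves Theorem 6.1. Symbols introduced in an appendix are local to it.

## A Proofs of the Preliminary Lemmas

**Proof of Lemma 3.1.** Ignore zero columns of $A$. The remaining coordinates of the iterates are positive. Let $x^*$ minimize $f$ on $X$, and let $\pi_{ij}=p_ia_{ij}x^*_j/a_i^\top x^*$, a probability distribution. Since $\sum_jP^t_j=1$, optimality of $x^{t+1}$ gives $\sum_jP^t_jx^*_j/x^{t+1}_j\le1$. By Jensen's inequality,

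$$f(x^t)-f_*-\sum_{i,j}\pi_{ij}\log\frac{x_j^{t+1}}{x_j^t}=\sum_{i,j}\pi_{ij}\log\frac{(a_i^\top x^*)\,x^t_j}{(a_i^\top x^t)\,x_j^{t+1}}\le\log\sum_j\frac{P^t_jx^*_j}{x^{t+1}_j}\le0.$$

Sum over $t<T$. The logarithms telescope to at most $\log n$, because $x^0\ge\mathbf 1/n$ and $X\subset[0,1]^n$. Convexity of $f$ finishes the proof. ∎

**Proof of Lemma 3.2.** We have $W_t\varphi_t(x_t)=W_{t-1}\varphi_t(x_{t-1})+t\varphi_t(z_t)$ and $\varphi_t\le\varphi$. Condition (4), followed by the optimality of $z_t$, gives

$$\begin{aligned}W_t\varphi(x_t)-W_{t-1}\varphi(x_{t-1})&\le t\varphi_t(z_t)+V(z_t,z_{t-1})\\&\le t\varphi_t(x)+V(x,z_{t-1})-V(x,z_t).\end{aligned}$$

Sum over $t$ and use $V(x,z_0)\le\omega(x)$, which holds because $z_0$ minimizes $\omega\ge0$. ∎

## B The Deterministic Lower Bound

Set

$$d=10^5K^3,\qquad\tau=\frac1{1000Kd},\qquad N=\frac{2K}{\tau^2},\qquad m=Kd.$$

Let $s=\mathbf 1/K$ and $c=\mathbf 1/m$, so $C=1$. Split $y\in\mathbf R^m$ into blocks $y^1,\dots,y^K\in\mathbf R^d$.

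**Lemma B.1.** *(a) Given at most $2K$ vectors in $\mathbf R^N$, there are an index $j$ and a vector $\alpha$ orthogonal to all of them with $\|\alpha-e_j\|_\infty\le\tau$.*

*(b) Given at most $K-1$ vectors in $\mathbf R^d$, there is $r\in\mathbf R^d_+$ with at most $K$ nonzero entries such that $r-\mathbf 1$ is orthogonal to all of them and to $\mathbf 1$.*

*Proof.* (a) Let $\Pi$ be the orthogonal projection onto their span. Since $\sum_j\|\Pi e_j\|_2^2\le2K$, some $j$ has $\|\Pi e_j\|_2\le\tau$. Take $\alpha=e_j-\Pi e_j$.

(b) These are at most $K$ linear equations with the nonnegative solution $r=\mathbf 1$. Take a basic feasible solution. ∎

**The resisting oracle.** The matrix $A$ will be block diagonal with blocks $A_1,\dots,A_K$. Regard $(\hat x,0)$ as query number $K$. Start with $j_1=1$ and $\alpha^1=e_1$. On receiving query $t$, do the following.

1. Choose $j_{t+1}$ and $\alpha^{t+1}$ by Lemma B.1(a). For each of the first $t$ queries $(x,y)$, require orthogonality to row $j_t$ of $x^t$ and, if $t<K$, to $x^{t+1}\mathbf 1$.
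2. Choose $r^t$ by Lemma B.1(b), applied to the blocks $y^t$ of the first $t-1$ queries.
3. Put $U^t=\alpha^t\mathbf 1^\top-e_{j_t}(\alpha^{t+1})^\top$. Writing $\mu_t$ for the sum of the entries of $x^t$, define
$$A_tx^t=\mu_t\mathbf 1+\tfrac12\langle U^t,x^t\rangle(r^t-\mathbf 1).$$
4. Answer using $A_1,\dots,A_t$, with all-ones matrices for the later blocks.

These answers agree with the final matrix. Indeed, let $(x,y)$ be query $t$ and let $k>t$. The vectors $\alpha^k$ and $\alpha^{k+1}$ were chosen at time $t$ or later, so $\langle U^k,x^k\rangle=0$. Also $\langle r^k-\mathbf 1,y^k\rangle=0$. Thus $A_k$ acts on this query as the all-ones matrix does.

Entrywise, $U^k$ is within $2\tau$ of the indicator of the arcs $\{(j_k,j):j\ne j_{k+1}\}$. Since $0\le r^k_i\le d$, the entries of $A_k$ lie in $[1/4,d]$.

**The objective.** If some $\mu_k=0$ then $F(x)=+\infty$. Otherwise put

$$\gamma_k=\frac{\langle U^k,x^k\rangle}{\mu_k}\in[-2\tau,1+2\tau],\qquad\lambda_k=-\frac1d\sum_{i=1}^d\log\Big(1+\frac{\gamma_k}2(r_i^k-1)\Big).$$

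Then

$$K(F(x)-1)=\sum_k\psi(\mu_k)+\sum_k\lambda_k+\|Ex\|_1.\tag{7}$$

Jensen's inequality gives $\lambda_k\ge0$. Moreover,

$$\lambda_k\ge\frac{\gamma_k}4-\frac Kd\log d.\tag{8}$$

This is clear if $\gamma_k<0$. If $\gamma_k\ge0$, at least $d/2$ rows have $r_i^k=0$, and each contributes at least $\gamma_k/2$ to $d\lambda_k$. Each of the at most $K$ other rows contributes at least $-\log d$.

The unit flow along $j_1,\dots,j_{K+1}$ has $\mu_k=1$, $Ex=0$ and $|\gamma_k|\le2\tau$. For this flow $\lambda_k\le-\log(1-d\tau)\le2d\tau$. Hence $K(F_*-1)\le1/500$.

**The output is far from optimal.** Suppose that $K(F(\hat x)-1)\le1/20$, and evaluate all quantities at $\hat x$. By (7), every $\mu_k$ lies in $[1/2,3/2]$.

Let $o_k=(\hat x^k\mathbf 1)_{j_k}$ be the flow out of the $k$-th node of the path, and let $g_k=\hat x^k_{j_kj_{k+1}}$ be the flow on its $k$-th arc. Then $o_k-g_k\le\mu_k(\gamma_k+2\tau)$. By (8),

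$$\sum_k(o_k-g_k)\le6\sum_k\lambda_k+\frac{6K^2\log d}d+3K\tau\le6\sum_k\lambda_k+0.01.$$

By (5),

$$(\mu_1-o_1)+\sum_{k\ge2}(g_{k-1}-o_k)\le\|E\hat x\|_1.$$

Adding the two inequalities and using (7) gives $\mu_1-g_K\le6/20+0.01$. Thus $g_K\ge0.19$.

On the other hand, $\alpha^{K+1}$ is orthogonal to row $j_K$ of $\hat x^K$, which forces $g_K\le\tau o_K\le3\tau/2$. This is a contradiction. Therefore $K(F(\hat x)-F_*)>1/20-1/500>1/21$, and Theorem 4.1 follows. ∎

## C Analysis of the Random Block Sketch

The following facts are immediate from the definitions:

- $0\le b_{ij}\le nD$, $\ \sum_ip_ib_{ij}\le1$, and $(Bx)_i=\sum_jb_{ij}\sigma_jx_j$.
- $\sigma_j\ge1/n$, $\ \sum_j\sigma_j\le2D$, and $|\mathcal M|\le3\ell$.
- On $[1/D,1]^n$ we have $z\le\tilde z\le\ell z$, and $\tilde z_j$ has second derivative $1/z_j$.
- $H$ is convex, $H'(t)\ge\min\{t,T\}$, and $H(t)\le2G(t)$, where $G(t):=t\min\{t,T\}$.
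- $S_{M,r}$ always contains $\{j:b_{i_rj}\ge M\}$.

**Lemma C.1.** *Let $S_1,\dots,S_m\subset[n]$ and $\delta\in(0,1)$, and draw $i_1,\dots,i_N$ independently from $p$. Write $y[S]=\sum_{j\in S}y_j$. With probability at least $1-\delta$, every $y\in\mathbf R^n_+$ satisfies*

$$\sum_ip_i\min\{y[S_i],1\}^2\le\frac{12}N\sum_r\min\{y[S_{i_r}],1\}^2+\frac{12\|y\|_1}N\log\frac{2n}\delta.$$

*Proof.* For $\xi\in\mathbf Z_+^n$, let $P(\xi)$ and $\hat P(\xi)$ be the true and empirical probabilities of $\{i:\xi[S_i]\ge2\}$. We have $\mathbf Ee^{-N\hat P}\le e^{-(1-1/e)NP}\le e^{-NP/2}$. By Markov's inequality, the bound

$$P(\xi)\le2\hat P(\xi)+\frac{2\|\xi\|_1}N\log\frac{2n}\delta\tag{9}$$

fails with probability at most $(\delta/2n)^{\|\xi\|_1}$. It never fails at $\xi=0$. At most $n^\nu$ vectors have $\|\xi\|_1=\nu$, so with probability at least $1-\delta$ it holds for all $\xi$.

Fix such a sample. Average (9) over independent $\xi_j\sim\mathrm{Poisson}(y_j)$. Then $\xi[S]$ is Poisson with mean $y[S]$, and

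$$\tfrac16\min\{\mu,1\}^2\le\Pr\{\mathrm{Poisson}(\mu)\ge2\}=\int_0^\mu te^{-t}dt\le\min\{\mu,1\}^2.$$

The claim follows. ∎

**Proof of Proposition 5.1(a).**

*Step 1: nonnegative vectors.* Let $S_i^M=\{j:b_{ij}\ge M\}$. Since $b_{ij}\le1+\sum_{M\in\mathcal M:\,M\le b_{ij}}M$, every $x\ge0$ satisfies

$$\min\{(Bx)_i,T\}\le\min\{|x|_\sigma,T\}+\sum_{M\in\mathcal M}\min\{Mx(S_i^M),T\}.$$

Square this and apply Cauchy–Schwarz to the at most $4\ell$ terms. For each $M$, apply Lemma C.1 with $N=TM$, $y_j=M\sigma_jx_j/T$ and $\delta=e^{-11\ell}$. After multiplication by $T^2$, its last term is at most $144\ell|x|_\sigma$. The total failure probability is at most $3\ell e^{-11\ell}\le e^{-10\ell}$. Outside this event, since $S_{M,r}\supset S^M_{i_r}$, all $x\ge0$ satisfy

$$\sum_ip_i\min\{(Bx)_i,T\}^2\le1728\,\ell\Big[\ell^2|x|_\sigma+\sum_{(q,M,S)\in\mathcal S}q\min\{Mx(S),T\}^2\Big].\tag{10}$$

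*Step 2: restrictions of $z$.* Fix $z\in[1/D,1]^n$. Define a seminorm and weights by

$$\|\zeta\|_z^2=\sum_ip_i(B\zeta)_i^2\min\{1,T/(Bz)_i\}^2,$$

$$\mu_j=\sigma_jz_j\Big(\ell^2+\sum_{(q,M,S)\in\mathcal S:\,j\in S}qM\min\{Mz(S),T\}\Big).$$

Differentiate (6) twice and discard the positive semidefinite terms containing $H''$. This gives

$$\zeta^\top\nabla^2\omega(z)\zeta\ge\kappa\ell^2\sum_j\mu_j(\zeta_j/z_j)^2.\tag{11}$$

For $I\subset[n]$, let $z_I$ agree with $z$ on $I$ and vanish elsewhere. Then

$$\mu[I]=\ell^2z(I)+\sum_{(q,M,S)\in\mathcal S}q\,Mz(S\cap I)\min\{Mz(S),T\}$$

is at least the bracket in (10) at $x=z_I$. Since $0\le Bz_I\le Bz$, the left side of (10) at $x=z_I$ is at least $\|z_I\|_z^2$. Hence

$$\|z_I\|_z^2\le1728\,\ell\,\mu[I].\tag{12}$$

*Step 3: arbitrary directions.* Let $\zeta\neq0$, put $\eta_j=|\zeta_j|/z_j$, and normalize so that $\sum_j\mu_j\eta_j^2=1$. Let $I(t)=\{j:\eta_j>t\}$. Then

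$$|\zeta|=\int_0^\infty z_{I(t)}\,dt,\qquad\int_0^\infty t\,\mu[I(t)]\,dt=\tfrac12.$$

Put $t_0=(\sum_j\mu_j)^{-1/2}$ and $t_1=(\min_j\mu_j)^{-1/2}$. The set $I(t)$ is empty for $t\ge t_1$. We have $\mu_j\ge1/(nD)$ and $\sum_j\mu_j\le2D\ell^2+4\ell(2nD^2)^2$, so $\log(t_1/t_0)=O(\ell)$. Split the next integral at $t_0$ and use Cauchy–Schwarz on $[t_0,t_1]$:

$$\int_0^\infty\sqrt{\mu[I(t)]}\,dt\le1+\Big(\tfrac12\log\frac{t_1}{t_0}\Big)^{1/2}=O(\sqrt\ell).$$

Because $B\ge0$, replacing $\zeta$ by $|\zeta|$ does not decrease $\|\zeta\|_z$. The triangle inequality and (12) now give $\|\zeta\|_z=O(\ell)$. Comparison with (11) proves (a) when $\kappa$ is large enough. ∎

**Proof of Proposition 5.1(b).** Fix $M$, $r$ and $j$. Call $j$ a *false positive* if $j\in S_{M,r}$ although $b_{i_rj}<M/2$.

The variable $Y=\sum_{r'}\min\{b_{i_{r'}j}/M,1\}$ is a sum of independent terms in $[0,1]$ with $\mathbf EY\le T$. Thus $\Pr\{Y>3T\}\le e^{(e-1)T-3T}\le e^{-T}$.

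Condition on sampled rows with $Y\le3T$. For a false positive, the other indices in the block of $r$ must contribute more than $1/2$ to $Y$ in every repetition. Their expected contribution is at most $3T/(18T)=1/6$. So this happens with probability at most $1/3$ per repetition, independently. A false positive therefore has probability at most $2e^{-20\ell}$.

If $S_{M,r}$ has no false positive, then $Mx(S_{M,r})\le2(Bx)_{i_r}$, and so

$$H\big(M\tilde x(S_{M,r})\big)\le8\ell^2G\big((Bx)_{i_r}\big).$$

In all cases the left side is at most $8\ell^2D^6$. False positives thus add at most $2ne^{-20\ell}\cdot8\ell^2D^6\le1$ to its expectation. Summing over the sketch,

$$\mathbf E\,\omega(x)\le\kappa\ell^2\Big[\ell^3|x|_\sigma+2\ell^2G(|x|_\sigma)+3\ell\Big(1+8\ell^2\sum_ip_iG((Bx)_i)\Big)\Big].$$

Let $\bar\psi=\sum_ip_i\psi((Bx)_i)$. Since $t\le7\psi(t)$ for $t\ge2$, we have $\sum_ip_iG((Bx)_i)\le4+7T\bar\psi$ and $|x|_\sigma\le1+\sum_ip_i(Bx)_i\le3+7\bar\psi$. The second bound gives $G(|x|_\sigma)\le100+10T\bar\psi$. Substituting proves (b). ∎

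## D Convergence Analysis of Algorithm 2

Let $x_*$ minimize $f$ on $Z$, and put $w^*=Ax_*$. Optimality gives

$$\sum_ip_i\,a_i^\top x/w_i^*\le1\qquad(x\in Z).\tag{13}$$

We measure a dual estimate by the convex function $\Psi(v)=\sum_ip_i\psi(v_iw^*_i)$. By (2),

$$\Phi(x_*,u)=f(x_*)-\Psi(u).\tag{14}$$

For $v\in\mathcal V$ and $x\in Z$, each product $v_i\,a_i^\top x$ lies in $[1/D,D]$.

**Lemma D.1.** *Let $v\in\mathcal V$, $x\in Z$ and $\Delta=f_v(x)-f(x_*)$. Then*

$$\Delta\ge-(1-1/\ell)\Psi(v),\qquad f(x)-f(x_*)\le(1+e\ell)\Delta+2e\ell\,\Psi(v).$$

*Proof.* Put $w=Ax$ and $\rho=v\circ w^*$. Let $I=\{i:e^2v_iw_i<1\}$ be the truncated rows, and let $I'=\{i\in I:\rho_i\ge1/e\}$. Take $u_i=e/w_i^*$ on $I'$ and $u_i=\min\{1/w_i^*,e^2v_i\}$ elsewhere. Then $u\le e^2v$.

On $I'$ we have $w_i/w_i^*<1/e$. Hence

$$(1+\log u_i-u_iw_i)-\Big(1-\log w_i^*-\frac{w_i}{w_i^*}\Big)\ge\begin{cases}1/e,&i\in I',\\-\big(\log(1/\rho_i)-2\big)_+,&i\notin I'.\end{cases}$$

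If $t=\log(1/\rho_i)\in[2,\ell]$, then $t-2\le(1-1/\ell)(t-1)\le(1-1/\ell)\psi(\rho_i)$. Sum with weights $p_i$, and use $f_v(x)\ge\Phi(x,u)$ and (13):

$$\Delta\ge p[I']/e-(1-1/\ell)\Psi(v).$$

This proves the first claim and shows that $p[I']\le e(\Delta+\Psi(v))$. On $I\setminus I'$ we have $\psi(\rho_i)\ge1/e$, so $p[I\setminus I']\le e\Psi(v)$. Finally,

$$f(x)-f_v(x)=\sum_{i\in I}p_i\,\psi(e^2v_iw_i)\le\ell\,p[I].$$

These three bounds give the second claim. ∎

**One stage.** Condition on the input $v$, and suppose that the event of Proposition 5.1(a) occurs. We verify (4). Let $\zeta=z_t-z_{t-1}$ and $z=z_{t-1}+\tau\zeta$ for $\tau\in[0,1]$. The function

$$\tau\mapsto W_tf_v\big((1-\theta_t)x_{t-1}+\theta_tz\big)$$

is continuously differentiable and piecewise smooth. Since $Bx_{t-1}\ge0$, its second derivative is at most

$$W_t\theta_t^2\sum_ip_i(B\zeta)_i^2\min\Big\{e^2,\frac1{\theta_t(Bz)_i}\Big\}^2\le\zeta^\top\nabla^2\omega(z)\zeta.$$

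Here we used $W_t\theta_t^2\le2$ and $1/\theta_t\le T$. Integrating against $(1-\tau)\,d\tau$ gives (4).

Let $\Delta=f_v(x_T)-f(x_*)$. Lemma 3.2 at $x_*$, identity (14) and convexity of $\Psi$ give

$$\Delta+\Psi(v^+)\le2\omega(x_*)/T^2.$$

If the event fails, the left side is still at most $2D\le e^\ell$. Put $\Gamma=2\kappa'\ell^5$ and $\beta=\Gamma/T^2+e^{-9\ell}$. For large $\kappa''$ we have $T\ge\max\{20\ell,2\ell\Gamma\}$, and Proposition 5.1(b) yields

$$\mathbf E[\Delta+\Psi(v^+)\mid v]\le\beta+\frac{\Psi(v)}{2\ell}.\tag{15}$$

**Proof of Theorem 5.1.** By (15) and the first part of Lemma D.1,

$$\mathbf E\Psi(v^+)\le\Big(1-\frac1{2\ell}\Big)\mathbf E\Psi(v)+\beta.$$

Initially $v_iw_i^*\in[1/D,1]$, so $\Psi(v)\le\ell$. The input of the last stage therefore satisfies $\mathbf E\Psi(v)\le\ell e^{-10\ell}+2\ell\beta\le3\ell\beta$. In that stage (15) gives $\mathbf E\Delta\le3\beta$. By the second part of Lemma D.1,

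$$\mathbf Ef(x_T)-f(x_*)\le25\ell^2\beta.$$

For large $\kappa''$ we have $25\ell^2\Gamma/T^2\le\varepsilon/3$. Also $25\ell^2e^{-9\ell}\le1/D\le\varepsilon/4$, and $f(x_*)\le f_*+\varepsilon/3$. The expected error is thus at most $\varepsilon$.

Each stage uses $O(\ell^2T)$ queries for the sketch and $2T$ for gradients. There are $O(\ell^2)$ stages, which gives $O(\ell^4T)$ queries in total. ∎

## E The Randomized Lower Bound

Let $K=T+1$, $\eta=1/(100K)$, $L=\kappa_0K^4$ and $N=L^2$, where $\kappa_0$ is a large absolute integer. The set of *pointers* is $Q=[N]\times[L]$.

**A code.** Assign to each $(j,\mu)\in[N]\times Q^L$ a word $\gamma(j,\mu)\in\{\pm1\}^N$, so that words of distinct pairs have inner product at most $\eta N$ in absolute value. There are $L^{3L+2}$ words. A random assignment works with positive probability by Hoeffding's inequality, because $L^{6L+4}e^{-\eta^2N/2}<1$.

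**The penalty.** A vector $x$ has blocks $x^k,x^{k,+},x^{k,-}\in\mathbf R^N$ for $k\le K$. A sequence $\mu_1,\dots,\mu_K\in Q^L$ determines pointers $q_k=(j_k,r_k)$ through $q_1=(1,1)$ and $q_{k+1}=\mu_k(r_k)$. It also determines the point

$$x^k=e_{j_k},\qquad x^{k,\pm}=\tfrac12\big(\mathbf 1\pm\gamma(j_k,\mu_k)\big).$$

Let $P$ be the convex hull of these points. Let $h$ be the norm whose unit ball is the convex hull of $P$, $-P$ and the cube $\{\|x\|_\infty\le1/(10N)\}$. Take $s=0$, $m=2NK$ and $c=\mathbf 1/m$.

**The random matrix.** Draw independent uniform functions $\pi_1,\dots,\pi_K:Q\to Q$. Define the true pointers $q_k^*=(j_k^*,r_k^*)$ by $q_1^*=(1,1)$ and $q_{k+1}^*=\pi_k(q_k^*)$. Put $\mu_k^*=\pi_k(j_k^*,\cdot)$.

Let $\Gamma_k$ be the $N\times N$ matrix whose column $j$ is $\gamma(j,\pi_k(j,\cdot))$. Set $G_k=\Gamma_k+\sigma\Xi_k$, where $\sigma=\eta/N$ and the $\Xi_k$ are independent standard Gaussian matrices. Define

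$$(Ax)^{k,\pm}=(2\cdot\mathbf 1\mathbf 1^\top\pm G_k)\,x^k+2x^{k,\mp}.$$

Call the instance *valid* if all entries of all $\sigma\Xi_k$ lie in $[-\eta,\eta]$. This has probability at least $0.99$, and then the entries of $A$ lie in $[0,4]$. On other instances, extend the algorithm arbitrarily, still with $T$ queries.

**Lemma E.1.** *There is a randomized rule, independent of $A$, that maps any $\eta^2$-solution of a valid instance to $q^*_{K+1}$ with probability at least $0.87$.*

*Proof.* By Section 2, we may take $\hat x\in X$ with $f(\hat x)\le f_*+\eta^2$. Write $\hat x=(1-a)x'+ax''$, where $x'\in P$ and $x''$ is in the convex hull of $-P$ and the cube. Represent $x'$ as the mean of the point given by a random sequence $(\mu_k)$. The rule samples this sequence and outputs $q_{K+1}$.

We have

$$(Ax')^{k,\pm}=3\cdot\mathbf 1\pm\rho_k,\qquad\rho_k=\mathbf E\big[G_ke_{j_k}-\gamma(j_k,\mu_k)\big].$$

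For the point given by $(\mu_k^*)$, the corresponding residuals have entries in $[-\eta,\eta]$. Hence $f_*\le-\log3+\eta^2/9$, and so $f(\hat x)+\log3\le2\eta^2$.

Let $\lambda(x)$ be one third of the mean entry of $Ax$. Then $\lambda(x')=1$ and $\lambda(x'')\le1/2$. Jensen's inequality gives $\lambda(\hat x)\ge e^{-2\eta^2}$, so $a\le4\eta^2$. Also,

$$\frac1m\sum_i\psi\big((A\hat x)_i/3\big)=\lambda(\hat x)-1+f(\hat x)+\log3\le2\eta^2.$$

On the unit ball of $h$ we have $\|Ax\|_\infty\le6$, and $\psi(t)\ge(t-1)^2/4$ on $(0,2]$. Cauchy–Schwarz gives $\|A\hat x-3\cdot\mathbf 1\|_1/m\le9\eta$. Consequently

$$\frac1K\sum_k\frac{\|\rho_k\|_1}N=\frac{\|Ax'-3\cdot\mathbf 1\|_1}m\le9\eta+12a\le10\eta.$$

Pairing $\rho_k$ with $\gamma(j_k^*,\mu_k^*)$ and using near-orthogonality gives

$$\|\rho_k\|_1/N\ge\Pr\{j_k=j_k^*,\ \mu_k\ne\mu_k^*\}-3\eta.$$

These $K$ events have total probability at most $13\eta K=0.13$. If none occurs, induction on $k$ gives $q_{K+1}=q^*_{K+1}$. ∎

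**Lemma E.2.** *No algorithm with $T$ queries outputs $q^*_{K+1}$ with probability greater than $0.1$.*

*Proof.* *Step 1: reduction to noisy answers.* We use Gaussian conditioning as in [20]. Fix a block $k$. Let $\mathcal R$ and $\mathcal L$ be the spans of the vectors previously applied to $G_k$ and $G_k^\top$, and let $\Pi$ denote orthogonal projection.

Given the functions $\pi$ and the past, $\Pi_{\mathcal L^\perp}\Xi_k\Pi_{\mathcal R^\perp}$ is distributed as the same projection of a fresh Gaussian matrix, independently across blocks. This follows by induction on the queries, because orthogonal components of a standard Gaussian are independent.

For a unit vector $x\perp\mathcal R$, the part $\Pi_{\mathcal L}G_kx$ is already known. The remaining part has the conditional law of $\Pi_{\mathcal L^\perp}(\Gamma_kx+\sigma\xi)$, with fresh standard Gaussian $\xi$. Products with $G_k^\top$ are treated in the same way.

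We can therefore simulate the algorithm in the following model. In each round it chooses unit vectors $x_k,y_k$ for each $k$, and receives $\Gamma_kx_k+\sigma\xi$ and $\Gamma_k^\top y_k+\sigma\xi'$ with fresh independent noises. Each of these $2N$ coordinates has signal at most $\sqrt N$ in absolute value. By the capacity bound for the Gaussian channel, one round carries conditional information at most

$$J=N\log(1+N/\sigma^2)=O(N\log L)$$

about $\pi_k$.

*Step 2: pointer chasing.* We follow the round-by-round argument of [16]. Let $\mathcal F_t$ consist of the random seed, the first $t$ rounds of answers, and $\pi_1,\dots,\pi_t$. The likelihood of the answers factors over blocks. Hence the functions $\pi_k$ with $k>t$ are independent given $\mathcal F_t$. The chain rule gives $I(\pi_k;\mathcal F_t)\le tJ$ for $k>t$.

Let $\delta_t$ be the expected total variation distance between the law of $q^*_{t+2}$ given $\mathcal F_t$ and the uniform law on $Q$. Then $\delta_0=0$.

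For $t<T$ and $q\in Q$, let $d(q)\in[0,1]$ be the distance from uniform of the law of $\pi_{t+2}(q)$ given $\mathcal F_{t+1}$. The function $d$ depends only on $\mathcal F_t$ and the new answer for block $t+2$. Given $\mathcal F_t$, it is therefore independent of $q^*_{t+2}=\pi_{t+1}(q^*_{t+1})$. Thus

$$\delta_{t+1}=\mathbf E\,d(q^*_{t+2})\le\delta_t+\frac1{|Q|}\sum_q\mathbf E\,d(q)\le\delta_t+\sqrt{\frac{TJ}{2NL}}.$$

The last step uses Pinsker's and Jensen's inequalities together with $\sum_qI(\pi_{t+2}(q);\mathcal F_{t+1})\le I(\pi_{t+2};\mathcal F_{t+1})$. This holds because the entries of $\pi_{t+2}$ are independent.

Any guess of $q^*_{K+1}=q^*_{T+2}$ succeeds with probability at most $\delta_T+1/|Q|=O\big(\sqrt{K^3\log L/L}\big)$. This is below $0.1$ for large $\kappa_0$. ∎

**Proof of Theorem 6.1.** By Lemmas E.1 and E.2, the probability that the instance is valid and the algorithm returns an $\eta^2$-solution is at most $0.1/0.87$. Conditional on validity, the success probability is therefore below $1/2$. It is then below $1/2$ on some fixed valid matrix. Since $C=1$ and $\eta^2=10^{-4}(T+1)^{-2}$, the theorem follows. ∎
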